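# A SHORT CONVERGENCE PROOF FOR A NEWTON-LIKE METHOD FOR GENERALIZED OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Singh, Singh and Cho proved a semilocal convergence theorem for a Newton-like method for $Fx+Gx\ni0$ in a Hilbert space, where $G$ is maximal monotone and $F'$ and its approximation satisfy $\omega$-type conditions. We prove the whole theorem, with the same error estimates, from Minty's theorem, using one induction in place of three. We also show that the convergence hypotheses make $F+G$ strongly monotone on the convergence ball. Uniqueness in that ball follows at once, without the additional assumption made in the original theorem.

*2020 Mathematics Subject Classification.* 47H05, 49M15, 65J15, 65K15.

*Key words and phrases.* Maximal monotone operator, generalized equation, Newton-like method, semilocal convergence.

## 1. Introduction

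In what follows, $\mathcal H$ is a real Hilbert space, $D\subseteq\mathcal H$ is closed and convex with interior $D_0$, and $B_r[x]$ is the closed ball with center $x$ and radius $r$. We write $\Phi$ for the class of continuous nondecreasing maps of $[0,\infty)$ into itself.

**Definition 1.1.** An operator $G:\mathcal H\to2^{\mathcal H}$ is *monotone with modulus* $\alpha\ge0$ if

$$\langle y_1-y_2,x_1-x_2\rangle\ge\alpha\|x_1-x_2\|^2\qquad(y_1\in Gx_1,\ y_2\in Gx_2).\tag{1.1}$$

It is *monotone* if this holds with $\alpha=0$, and *maximal monotone* if, in addition, it has no proper monotone extension.

Fix a maximal monotone $G$ satisfying (1.1), and a map $F:D\to\mathcal H$ that is continuously Fréchet differentiable on $D_0$, with derivative $F'_x$. The problem is to solve

$$Fx+Gx\ni0.\tag{1.2}$$

When $G$ is the subdifferential of a proper lower semicontinuous convex function, this is a mixed variational inequality. Kantorovich-type theorems for (1.2) were obtained by Uko [11] and by Uko and Argyros [12]. Building on work of Argyros and Hilout [1] on single-valued equations, Sahu, Singh, Singh and Cho [9] replaced $F'_x$ in Newton's method by a bounded linear operator $A(x)$, given for each $x\in D_0$.

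**Algorithm 1.1.** Choose $x_0\in D_0$. For $n\ge0$, obtain $x_{n+1}$ from

$$A(x_n)x_{n+1}+Gx_{n+1}\ni A(x_n)x_n-Fx_n.\tag{1.3}$$

The hypotheses are as follows. They are required for all $x,y\in D_0$ and $u\in\mathcal H$, with $\omega,\omega_0,\omega_1\in\Phi$ and $l_0,l_1\ge0$.

(C1) $\|Fx_0+y_0\|\le\beta$ for some $y_0\in Gx_0$, where $\beta>0$;

(C2) $\langle A(x_0)u,u\rangle\ge c_0\|u\|^2$, where $c_0\in\mathbb R$ and $c_0+\alpha>0$;

(C3) $\|A(x)-A(x_0)\|\le\omega_0(\|x-x_0\|)+l_0$;

(C4) $\|F'_x-A(x)\|\le\omega_1(\|x-x_0\|)+l_1$;

(C5) $\|F'_x-F'_y\|\le\omega(\|x-y\|)$, and $\omega(\tau s)\le h(\tau)\omega(s)$ for $\tau\in[0,1]$ and $s\ge0$, where $h:[0,1]\to[0,\infty)$ is continuous and nondecreasing.

Put $H=\int_0^1h(\tau)\,d\tau$, $\eta=\beta/(c_0+\alpha)$, and

$$m(t)=c_0+\alpha-l_0-\omega_0(t),\qquad p(s,t)=H\omega(s)+\omega_1(t)+l_1.$$

Thus $m$ is nonincreasing, while $p$ is nonnegative and nondecreasing in each variable. The majorizing sequence is

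$$t_0=0,\quad t_1=\eta,\quad t_{n+1}=t_n+\frac{p(t_n-t_{n-1},t_n)}{m(t_n)}\,(t_n-t_{n-1})\quad(n\ge1).\tag{1.4}$$

In this notation, the main result of [9] is the following.

**Theorem 1.2** ([9, Theorem 2.3]). *Assume* (C1)–(C5). *Suppose that the equation*

$$m(r)(\eta-r)+p(\eta,r)\,r=0\tag{1.5}$$

*has a least positive root $r^*$, and that*

$$p(\eta,r^*)<m(r^*),\qquad B_{r^*}[x_0]\subseteq D_0.\tag{1.6}$$

(1) *The iterates* (1.3) *are uniquely defined, lie in $B_{r^*}[x_0]$, and converge to a solution $x^*$ of* (1.2) *in that ball. The sequence $\{t_n\}$ is nondecreasing with limit $t^*\le r^*$, and for all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x_0\|\le t_n,\qquad\|x_n-x^*\|\le t^*-t_n.\tag{1.7}$$

(2) *The ball contains no other solution, provided that*

$$p(r^*,r^*)<m(r^*).\tag{1.8}$$

The proof in [9], the only one we know, uses three inductions. The first controls $\{t_n\}$, the second compares $\{x_n\}$ with $\{t_n\}$, and the third shows that $\{x_n\}$ converges to any solution in the ball. The same three stages appear in the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [4] and in its adaptation to (1.2) by Silva [10]. Both of those papers use the exact derivative. Related semilocal theorems, with different hypotheses and estimates, are given in [2, 8].

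The purpose of this paper is to prove Theorem 1.2 with one induction and without (1.8). Two observations make this possible. First, each step is at most a fixed fraction of the unused radius $r^*-t_n$, and this property passes directly from one step to the next. Second, (1.6) already makes $F+G$ strongly monotone on the ball, so uniqueness can be proved without the iterates.

Besides elementary calculus and Banach's contraction principle, we use only the following classical fact.

**Minty's theorem** ([6]). *If $G$ is maximal monotone on $\mathcal H$ and $\lambda>0$, then the range of $\lambda I+G$ is $\mathcal H$.*

## 2. Convergence analysis

We begin with the solvability of a single step. This is known [11], and it is quoted without proof in [9, Lemma 2.2]. We derive it from Minty's theorem by the classical contraction argument of Zarantonello [13] and of Lions and Stampacchia [5].

**Lemma 2.1.** *Let $S$ be a bounded linear operator on $\mathcal H$ with $\langle Su,u\rangle\ge(\mu-\alpha)\|u\|^2$ for all $u$, where $\mu>0$. Let $x\in D$ and $v\in Fx+Gx$. Then exactly one $z$ satisfies $Sz+Gz\ni Sx-Fx$, and $\|z-x\|\le\|v\|/\mu$.*

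*Proof.* If $b_i\in Sz_i+Gz_i$ for $i=1,2$, then (1.1) gives $\mu\|z_1-z_2\|^2\le\langle b_1-b_2,z_1-z_2\rangle$. Hence

$$\|z_1-z_2\|\le\|b_1-b_2\|/\mu.\tag{2.1}$$

Put $b=Sx-Fx$. Since $b+v\in Sx+Gx$, (2.1) gives both the uniqueness of $z$ and the bound.

For existence, take $\lambda>\|S\|^2/(2\mu)$. By Minty's theorem and (2.1) applied to $\lambda I$, the map $J=(\lambda I+G)^{-1}$ is defined on all of $\mathcal H$ and has Lipschitz constant $1/(\lambda+\alpha)$. Moreover,

$$\|\lambda I-S\|^2\le\lambda^2-2\lambda(\mu-\alpha)+\|S\|^2<(\lambda+\alpha)^2.$$

So $z\mapsto J(b+\lambda z-Sz)$ is a contraction, and its fixed point satisfies $b\in Sz+Gz$. □

The next result contains Theorem 1.2.

**Theorem 2.2.** *Assume* (C1)–(C5), *and let $r^*$ be any positive root of* (1.5) *that satisfies* (1.6). *Then:*

(1) *All the conclusions of Theorem* 1.2(1) *hold.*

(2) *The number $\kappa=m(r^*)-\omega_1(r^*)-l_1$ is positive, and*

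$$\|x-x^*\|\le\|v\|/\kappa\qquad(x\in B_{r^*}[x_0],\ v\in Fx+Gx).$$

*In particular, $x^*$ is the only solution of* (1.2) *in $B_{r^*}[x_0]$, whether or not* (1.8) *holds.*

*Proof.* Write $B=B_{r^*}[x_0]$ and $d=p(\eta,r^*)/m(r^*)$. By (1.5) and (1.6), we have $0\le d<1$ and $\eta=(1-d)r^*$. By (C2) and (C3),

$$\langle A(x)u,u\rangle\ge(m(t)-\alpha)\|u\|^2\qquad\text{whenever }\|x-x_0\|\le t\le r^*,\tag{2.2}$$

and here $m(t)\ge m(r^*)>0$.

(1) Put $s_n=t_{n+1}-t_n$. We show by induction on $n\ge0$ that $x_{n+1}$ and $t_{n+1}$ are uniquely defined and that

$$\|x_n-x_0\|\le t_n,\qquad\|x_{n+1}-x_n\|\le s_n\le(1-d)(r^*-t_n).\tag{2.3}$$

For $n=0$, apply Lemma 2.1 at $x_0$ with $S=A(x_0)$, $\mu=c_0+\alpha$ and $v=Fx_0+y_0$.

Suppose that (2.3) holds for $n$. Then $0\le t_n\le r^*$ and $0\le s_n\le\eta$, and $\|x_{n+1}-x_0\|\le t_{n+1}\le r^*$. In particular, the segment from $x_n$ to $x_{n+1}$ lies in $B$. Put $u=x_{n+1}-x_n$. By (1.3), the vector

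$$v_{n+1}=Fx_{n+1}-Fx_n-A(x_n)u=\int_0^1\bigl(F'_{x_n+\tau u}-A(x_n)\bigr)u\,d\tau$$

belongs to $Fx_{n+1}+Gx_{n+1}$. By (C4) and (C5), the operator under the integral has norm at most $h(\tau)\omega(s_n)+\omega_1(t_n)+l_1$. Therefore

$$\|v_{n+1}\|\le p(s_n,t_{n+1})\,s_n\le p(\eta,r^*)\,s_n.\tag{2.4}$$

By (2.2), Lemma 2.1 applies at $x_{n+1}$ with $S=A(x_{n+1})$ and $\mu=m(t_{n+1})>0$. Thus $x_{n+2}$ and $t_{n+2}$ are uniquely defined, and (2.4) and (1.4) give

$$\|x_{n+2}-x_{n+1}\|\le\frac{\|v_{n+1}\|}{m(t_{n+1})}\le s_{n+1}\le d\,s_n\le(1-d)(r^*-t_{n+1}).$$

The final inequality is the last inequality of (2.3) with $(1-d)s_n$ subtracted from both sides. This completes the induction.

By (2.3), $\{t_n\}$ is nondecreasing with a limit $t^*\le r^*$, and $\|x_k-x_n\|\le t_k-t_n$ for $k\ge n$. Hence $\{x_n\}$ converges to some $x^*\in B$, and (1.7) holds.

Since $s_n\to0$, (2.4) gives $v_n\to0$. For any $w\in Gy$, monotonicity gives $\langle v_n-Fx_n-w,\,x_n-y\rangle\ge0$, and so $\langle-Fx^*-w,\,x^*-y\rangle\ge0$. By maximality, $-Fx^*\in Gx^*$.

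(2) By (1.6), $\kappa>H\omega(\eta)\ge0$. Let $x\in B$, $v\in Fx+Gx$ and $u=x-x^*$. The mean value theorem for the real function $\tau\mapsto\langle F(x^*+\tau u),u\rangle$ gives $z\in B$ with $\langle Fx-Fx^*,u\rangle=\langle F'_zu,u\rangle$. Now (1.1), (C4) and (2.2), in that order, yield

$$\langle v,u\rangle\ge\langle F'_zu,u\rangle+\alpha\|u\|^2\ge\langle A(z)u,u\rangle+\bigl(\alpha-\omega_1(r^*)-l_1\bigr)\|u\|^2\ge\kappa\|u\|^2.$$

Hence $\|u\|\le\|v\|/\kappa$. If $x$ solves (1.2), take $v=0$. □

**Remark 2.3.** The proof is simpler than that of [9] in the following respects.

(1) There is no preliminary study of $\{t_n\}$. The bound $s_n\le(1-d)(r^*-t_n)$, which is propagated by one subtraction, replaces [9, Lemma 2.1].

(2) There is one integral estimate, (2.4). It bounds the next step and also shows that the limit is a solution. In [9], separate integral estimates are made for the step, for the limit and for uniqueness.

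(3) Uniqueness needs no second convergence analysis and no condition (1.8). The computation in part (2) applies to any two points of $B$ in the domain of $G$, and shows that $F+G$ is monotone there with modulus $\kappa>0$.

(4) Less is quoted. Minty's theorem is the case $S=\lambda I$ of the solvability lemma that [9] takes from the literature.

**Remark 2.4.** The general tools are not new. Majorizing sequences go back to Kantorovich; see Ortega [7]. Arguments that follow the residual from step to step appear in [4, 8], and the resulting step inequality is the one in [9]. For single-valued equations, it is standard to prove uniqueness by controlling $F'$ on the segment between two solutions; see, for example, [3]. Our contribution is to reduce the convergence analysis of (1.3) to the single invariant (2.3) and to show that (1.8) is redundant.

## 3. Numerical example

The following example shows that dropping (1.8) strengthens the theorem.

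**Example 3.1.** Take $\mathcal H=D=\mathbb R$ and

$$Fx=x+\sin x-3,\qquad Gx=x+\partial|\cdot|(x),\qquad A(x)=1,\qquad x_0=0.$$

Conditions (C1)–(C5) hold with

$$y_0=\alpha=c_0=l_1=1,\quad\beta=2,\quad l_0=0,\quad\omega_0=\omega_1=0,\quad\omega(s)=s,\quad h(\tau)=\tau.$$

Then $\eta=1$, $m\equiv2$, $p(s,t)=1+s/2$ and $r^*=4$, so (1.6) holds. The iteration (1.3) becomes $x_{n+1}=1-\frac12\sin x_n$. By Theorem 2.2, it converges to the only solution in $[-4,4]$. Table 1 compares the first steps with their bounds.

| $n$ | $x_n$ | $\lvert x_{n+1}-x_n\rvert$ | $t_{n+1}-t_n$ |
|---|---|---|---|
| 0 | 0.0000 | 1.0000 | 1.0000 |
| 1 | 1.0000 | 0.4207 | 0.7500 |
| 2 | 0.5793 | 0.1470 | 0.5156 |
| 3 | 0.7263 | 0.0583 | 0.3243 |

Table 1. Iterates and step bounds in Example 3.1

Condition (1.8) fails, since $p(4,4)=3>2$. In fact, for these $F$, $G$, $A$ and $x_0$, it fails for every choice of constants and functions satisfying the other hypotheses of Theorem 1.2.

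To see this, note that any such choice has $m\le c_0+\alpha\le2$ and $\beta\ge2$, so $\eta\ge1$. Condition (C4) at $x=0$ gives $\omega_1(0)+l_1\ge1$. Condition (C5) at the points $(\pi\pm s)/2$ gives $\omega(s)\ge2\sin(s/2)$. Hence, for $s>0$,

$$p(s,t)\ge1+\int_0^1\omega(\tau s)\,d\tau\ge1+\frac{4\,(1-\cos(s/2))}{s}.$$

Taking $s=1$ gives $d\ge p(1,r^*)/2>0.74$, so $r^*=\eta/(1-d)>\pi$. Taking $s=\pi$ then gives $p(r^*,r^*)\ge1+4/\pi>2\ge m(r^*)$.

## References

[1] I. K. Argyros and S. Hilout, *Improved generalized differentiability conditions for Newton-like methods*, J. Complexity **26** (2010), 316–333.

[2] R. Cibulka, A. L. Dontchev, J. Preininger, T. Roubal and V. Veliov, *Kantorovich-type theorems for generalized equations*, J. Convex Anal. **25** (2018), 459–486.

[3] J. A. Ezquerro and M. A. Hernández, *Generalized differentiability conditions for Newton's method*, IMA J. Numer. Anal. **22** (2002), 187–205.

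[4] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[5] J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math. **20** (1967), 493–519.

[6] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[7] J. M. Ortega, *The Newton–Kantorovich theorem*, Amer. Math. Monthly **75** (1968), 658–660.

[8] T. Roubal, *On semilocal convergence of a semismooth\* Newton method*, arXiv:2611.32177.

[9] D. R. Sahu, K. K. Singh, V. K. Singh and Y. J. Cho, *A Newton-like method for solving generalized operator equations and variational inequalities*, J. Nonlinear Convex Anal. **16** (2015), 217–229.

[10] G. N. Silva, *On the Kantorovich's theorem for Newton's method for solving generalized equations under the majorant condition*, arXiv:1603.04782.

[11] L. U. Uko, *Generalized equations and the generalized Newton method*, Math. Program. **73** (1996), 251–268.

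[12] L. U. Uko and I. K. Argyros, *Generalized equations, variational inequalities and a weak Kantorovich theorem*, Numer. Algorithms **52** (2009), 321–333.

[13] E. H. Zarantonello, *Solving functional equations by contractive averaging*, Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.
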